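# A Classification of Optimal Pointwise Rates for Projected and Extrinsic Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a preassigned expectation, the projected sample mean can be made to converge at almost any rate. We ask how fast the best estimator converges if one rate has to hold at every fixed distribution with finite variance and a unique projected mean. Constants may depend on the distribution.

We find all sequences $a_n$ that occur as such an optimal rate on closed $\mathcal C^k$-submanifolds of $\mathbb R^d$, $2\le k\le\infty$. For $d\ge3$ they are, up to bounded factors, the nonincreasing null sequences with $a_n=O(a_{2n})$ and $n^{-1/2}=O(a_n)$. In the plane there is exactly one further condition: either $a_n\asymp n^{-1/2}$, or $\sqrt n\,a_n^{l-2}\to\infty$ for all integers $2\le l\le k$.

We also construct a smooth convex plane curve on which no estimator attains any rate, and show that each prescribed rate is unattainable on Baire-typical ovals of class $\mathcal C^2$ or $\mathcal C^3$. The lower bounds already hold for extrinsic means in an exponential family.

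## 1 Introduction

Fix a compact set $\mathcal Q\subset\mathbb R^d$ and observe independent copies $Z_1,\dots,Z_n$ of a square-integrable random vector $Z$. If $\mu=\mathbb E[Z]$ has a single nearest point $m=\Pi(\mu)$ in $\mathcal Q$, this point is the *projected mean*. For data on $\mathcal Q$ it is the *extrinsic mean* [HL98, BP03]. The usual estimator is the projection $\Pi(\bar Z_n)$ of the average, which converges at rate $n^{-1/2}$ in regular cases [HL98, BP05]. Schötz [Sch19] constructed plane curves on which it converges at a nearly arbitrary prescribed rate whenever $\mu=0$.

That result concerns one estimator at one expectation, and it does not imply that $m$ is hard to estimate. On the polynomial, logarithmic and exponential examples of [Sch19], another estimator converges at rate $n^{-1/2}$ at every distribution with a unique projected mean (Remark 11). We determine how much of the arbitrariness remains when all estimators compete. In dimension $d\ge3$, every sufficiently regular rate slower than $n^{-1/2}$ is the best possible one on some smooth manifold. In the plane, smoothness opens a gap. On a closed $\mathcal C^4$-curve, for instance, an optimal rate is either $n^{-1/2}$ or strictly slower than $n^{-1/4}$, and this threshold is sharp.

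Slow convergence of sample means, or *smeariness*, has also been studied for intrinsic means [HH15, EH19, Nak26]. The closest lower bound for all estimators that we know is due to Hundrieser, Eltzner and Huckemann [HEH24, Theorem 2.5]. It says that uniformly consistent estimation is impossible near a distribution with several means. The unfavorable distribution there changes with $n$. The bound therefore applies even to the round circle, where the rate is $n^{-1/2}$ at each fixed distribution with a unique extrinsic mean. In our lower bounds the distribution is fixed.

Lower bounds of this kind are classical in infinite-dimensional problems [Dev83, AGK00], and pointwise rates in binary classification were classified in [BHM+21]. Heinrich and Kahn [HK15] showed that pointwise and minimax rates differ for finite mixtures. Our criterion for attainability combines the modulus of continuity of Donoho and Liu [DL91] with countable decompositions and Baire category, as used for testing by Dembo and Peres [DP94]. The associated estimator is of Hodges type, like the one in [HK15].

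### 1.1 Medial Axis and Order of Contact

Let $U$ be the complement of the medial axis, that is, the set of points with exactly one nearest point in $\mathcal Q$. By compactness, $\Pi\colon U\to\mathcal Q$ is continuous.

Countably many exceptional expectations do no harm, because an estimator can treat each of them separately. On a curve, a contact of finite order with the nearest sphere does no harm either, provided the curve is smooth enough to detect it. A lower bound slower than $n^{-1/2}$ therefore needs uncountably many spheres with flat contact. In the plane, their centers are determined by the points of contact and move extremely slowly with them. This causes the gap. In $\mathbb R^3$, the center can slide along the axis of the osculating circle, and the gap disappears.

### 1.2 Our Constructions

In the plane, we add a binary tree of small circular caps to a large circle. Each branch of the tree ends in a point of contact. Two branches that separate at level $j$ have points of contact at distance about $\delta_j$, and centers at distance about $r_j$. The widths of the caps determine $\delta_j$ and their heights determine $r_j$. With about $r_j^{-2}$ observations the centers cannot be told apart reliably, which forces an error of order $\delta_j$. In space, we perturb a circle by flat functions so that a Cantor set on its axis is projected onto a Cantor set of angles.

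It is known that smooth plane curves can have infinitely branched medial axes [CCM97], and that typical compact sets have dense ones [Zam90]. Here we need to prescribe the modulus of $\Pi$ on a Cantor set at every scale, and to control $\Pi$ everywhere else.

### 1.3 Outline

Section 2 states the criterion, the classification and two further lower bounds. Section 3 specializes them to explicit rates. Section 4 contains the proofs.

## 2 Results

Throughout, $\mathcal Q$ is nonempty and compact. A *closed* manifold is compact and has no boundary. A *rate* is a sequence of positive numbers tending to $0$. We consider two models.

- In the *projected model*, $Z$ has any distribution with finite second moment and expectation in $U$. We set $\Omega=\mathbb R^d$.
- In the *extrinsic model*, the support of the distribution must in addition equal $\mathcal Q$. We set $\Omega=\operatorname{ri}\operatorname{conv}\mathcal Q$, the relative interior of the convex hull.

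In both cases the set of possible expectations is $D=U\cap\Omega$.

**Definition 1.** A rate $a$ is *attainable* if there are Borel estimators $T_n=T_n(Z_1,\dots,Z_n)\in\mathbb R^d$ such that $\|T_n-m\|/a_n$ is bounded in probability under every distribution in the model. It is *optimal* if it is attainable and $a_n=O(b_n)$ for every attainable rate $b$.

An optimal rate need not exist. If it does, it is unique up to bounded factors and cannot be improved even along a subsequence.

For $E\subset U$ and $\mu\in U$, put
$$\Delta_E(\mu,r)=\sup\{\|\Pi(x)-\Pi(\mu)\|: x\in E,\ \|x-\mu\|\le r\},\qquad \omega_E(r)=\sup_{\mu\in E}\Delta_E(\mu,r),$$
with $\sup\emptyset=0$.

**Proposition 2.** Fix either model and a rate $a$.

1. The rate is attainable if and only if $D$ is a countable union of sets $E$ with $\Delta_E(\mu,L/\sqrt n)=O(a_n)$ for all $\mu\in D$ and $L>0$.
2. It is attainable if $D$ is a countable union of sets $E$ with $\omega_E(L/\sqrt n)=O(a_n)$ for all $L>0$.
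3. If it is attainable, then $D$ is a countable union of sets $E$ with $\omega_E(2/\sqrt n)=O(a_n)$. Moreover, every nonempty compact $K\subset D$ has a nonempty relatively open subset $V$ with $\omega_V(1/\sqrt n)=O(a_n)$.

We call a subset of $U$ *tame* if it is a countable union of sets on which $\Pi$ is Lipschitz. For example, the preimage of a countable set under $\Pi$ is tame.

**Lemma 3.** Let $q\colon J\to\mathcal Q$ be a $\mathcal C^l$-map on an open interval, $2\le l<\infty$, and put $F_x(t)=\|q(t)-x\|^2$. The set of $x\in U$ such that $\Pi(x)=q(t)$ for some $t$ with $(F_x''(t),\dots,F_x^{(l)}(t))\ne0$ is tame. If $q$ is analytic and nonconstant, then all of $\Pi^{-1}(q(J))$ is tame.

**Lemma 4.** Let $\mathcal Q$ be a closed one-dimensional $\mathcal C^k$-submanifold of $\mathbb R^2$, $3\le k<\infty$. There is a nondecreasing function $G$, with $G(\delta)=o(\delta^{k-2})$ as $\delta\to0$, such that $U$ is the union of a tame set and countably many sets $E$ satisfying
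$$\|x-y\|\le C_E\,G(\|\Pi(x)-\Pi(y)\|)\qquad\text{for all }x,y\in E.\tag{1}$$

The classification uses two conditions on the rate. The second depends on the smoothness $k$.

**(A0):** There is a constant $C$ such that $n^{-1/2}\le Ca_n$ and $a_n\le Ca_j$ for all $n$ and all $j\le2n$.

**(A1):** Either $a_n=O(n^{-1/2})$, or $\sqrt n\,a_n^{l-2}\to\infty$ for every integer $l$ with $2\le l\le k$.

**Theorem 5.** Let $1\le p<d$ and $k\in\{2,3,\dots,\infty\}$, and fix either model. A rate is optimal for some closed $p$-dimensional $\mathcal C^k$-submanifold of $\mathbb R^d$ if and only if it satisfies

- **(A0)**, in the case $d\ge3$;
- **(A0)** and **(A1)**, in the case $d=2$.

The manifold can be chosen connected and the same for both models. For $d=2$ it can be chosen as an *oval*, that is, a closed convex curve of positive curvature.

**Remark 6 (Parametric families).** The lower bounds use only a reference family $(P_x)_{x\in\Omega}$ in which $P_x$ has expectation $x$. In the projected model it is $\mathcal N(x,I)$. In the extrinsic model it is
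$$P_x(\mathrm dz)\propto e^{\langle\eta(x),z\rangle}\nu(\mathrm dz),\tag{2}$$
where $\nu$ is a fixed finite measure with support $\mathcal Q$. On a manifold we take the volume measure. Here we use the standard fact that the expectation, as a function of the natural parameter $\eta$ in the linear space parallel to the affine hull of $\mathcal Q$, is a diffeomorphism onto $\Omega$ [Bro86, Theorem 3.6].

A single curve can rule out all rates at once.

**Theorem 7.** There is a $\mathcal C^\infty$-oval with the following property. For every sequence of estimators $T_n$ and every rate $a$, some fixed distribution of the form (2) has a unique extrinsic mean $m$ and satisfies
$$\limsup_{n\to\infty}\mathbb P(\|T_n-m\|>a_n)=1.$$

For finite $k\ge2$, identify $\mathcal C^k$-ovals with their support functions. These form the open subset $\mathcal H_k=\{H:H+H''>0\}$ of the Banach space $\mathcal C^k(\mathbb R/2\pi\mathbb Z)$.

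**Theorem 8.** Fix either model.

1. If $k\in\{2,3\}$ and $a$ is any rate, the ovals on which $a$ is attainable form a meagre subset of $\mathcal H_k$.
2. If $4\le k<\infty$, then $n^{-1/2}$ is optimal on an open dense subset of $\mathcal H_k$.

## 3 Illustration

In the next two statements, curves are closed submanifolds and either model may be used.

**Corollary 9.** Let $\gamma>0$.

1. For $3\le k<\infty$, the rate $n^{-\gamma/2}$ is optimal on some $\mathcal C^k$-curve in $\mathbb R^2$ exactly if $\gamma=1$ or $\gamma<1/(k-2)$. It is optimal on some $\mathcal C^\infty$-curve in $\mathbb R^3$ exactly if $\gamma\le1$.
2. The rate $(\log(n+1))^{-\gamma}$ is optimal on some $\mathcal C^\infty$-oval.
3. The rate $n^{-1/2}\log(n+1)$ is optimal on some $\mathcal C^3$-oval and on some $\mathcal C^\infty$-curve in $\mathbb R^3$, but on no $\mathcal C^4$-curve in $\mathbb R^2$.

The gap can also be stated without assuming that an optimal rate exists.

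**Corollary 10.** If $n^{-1/(2k-4)}$ is attainable on a $\mathcal C^k$-curve in $\mathbb R^2$, $4\le k<\infty$, then $n^{-1/2}$ is optimal. On a $\mathcal C^\infty$-curve in $\mathbb R^2$, either $n^{-1/2}$ is optimal or no negative power of $n$ is attainable.

**Remark 11 (The examples of Schötz).** Each of the polynomial, logarithmic and exponential examples in [Sch19, Section 3] consists of two analytic arcs and finitely many points. By Lemma 3, $U$ is tame, so $n^{-1/2}$ is attainable. Since $\Pi$ is the identity on $\mathcal Q$, Proposition 2(3) with $K=\mathcal Q$ shows that $n^{-1/2}$ is optimal in the projected model. Thus all these curves have the same optimal rate, however slow or fast the sample mean is at $\mu=0$.

**Remark 12 (Consistency).** In Theorem 7 the extrinsic sample mean still converges almost surely, and the two-dimensional parameter of (2) can be estimated at rate $n^{-1/2}$. The difficulty comes entirely from the projection.

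## 4 Proofs

The letters $c,C$ denote positive constants that may change from line to line.

### 4.1 Proposition 2

*Part 1, necessity.* Cover $\Omega$ by countably many compact balls $W\subset\Omega$, taken within its affine hull. For $x,y\in W$,
$$\int(\mathrm dP_x/\mathrm dP_y)^2\,\mathrm dP_y\le e^{C_W\|x-y\|^2}.$$
For Gaussians this is an equality with $C_W=1$. For (2), the logarithm of the left side is a second difference of the log-partition function with step $\eta(x)-\eta(y)$. That function has a bounded Hessian, and $\eta$ is Lipschitz on $W$. By Cauchy–Schwarz, every event $A$ satisfies
$$P_x^n(A)^2\le e^{C_Wn\|x-y\|^2}P_y^n(A).\tag{3}$$

Suppose that $T_n$ attains $a$. Then $D$ is covered by the sets
$$E=\{x\in D\cap W: P_x^n(\|T_n-\Pi(x)\|>ia_n)\le\tfrac13\text{ for all }n\},\qquad i\in\mathbb N.$$
Fix such a set, $\mu\in D$ and $L>0$. If $\mu\notin W$, then $\Delta_E(\mu,L/\sqrt n)=0$ for large $n$. Otherwise choose $M$ such that
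$$P_\mu^n(\|T_n-\Pi(\mu)\|>Ma_n)\le e^{-C_WL^2}/9\qquad\text{for all }n.$$
If $x\in E$ and $\|x-\mu\|\le L/\sqrt n$, this event has $P_x^n$-probability at most $1/3$ by (3). Hence, with positive $P_x^n$-probability, $T_n$ is within $Ma_n$ of $\Pi(\mu)$ and within $ia_n$ of $\Pi(x)$. So $\|\Pi(x)-\Pi(\mu)\|\le(M+i)a_n$.

*Part 1, sufficiency.* Let $E_1,E_2,\dots$ be the cover. Enumerate the pairs $(i,x)$ with $x$ in a fixed countable dense subset of $E_i$. Select the first pair for which
$$i+\sqrt n\,\|\bar Z_n-x\|$$
exceeds its infimum over all pairs by less than $1$, and set $T_n=\Pi(x)$. This is a Borel estimator.

Let $\mu\in E_{i_0}$. On the event $\sqrt n\|\bar Z_n-\mu\|\le L$, the selected value is at most $L'=i_0+L+1$. Therefore
$$\|T_n-\Pi(\mu)\|\le\max_{i\le L'}\Delta_{E_i}\big(\mu,(L+L')/\sqrt n\big)=O(a_n).$$
The event has probability at least $1-\mathbb E\|Z-\mu\|^2/L^2$.

*Part 2.* If $\mu\in D\cap\overline E$, continuity of $\Pi$ gives $\Delta_E(\mu,r)\le\omega_E(2r)$. If $\mu\notin\overline E$, then $\Delta_E(\mu,r)=0$ for small $r$. Now apply part 1.

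*Part 3.* Cover each set $E$ from part 1 by the sets
$$\{\mu\in E:\Delta_E(\mu,2/\sqrt n)\le Ma_n\text{ for all }n\},\qquad M\in\mathbb N.$$
This gives the first assertion. By Baire's theorem, the closure of one of these sets contains a nonempty relatively open $V\subset K$. Continuity of $\Pi$ gives $\omega_V(1/\sqrt n)\le Ma_n$. ∎

### 4.2 Lemma 3

We use that a multiple root is a simple root of a suitable derivative. If $\Pi(x)=q(t)$, then $F_x'(t)=0$. Under the hypothesis, $(x,t)$ therefore belongs to
$$\{(x,t):F_x^{(i-1)}(t)=0,\ F_x^{(i)}(t)\ne0\}$$
for some $2\le i\le l$. By the implicit function theorem, this set is covered by countably many graphs $t=\tau(x)$ of $\mathcal C^1$-functions on compact balls. For the points $x$ whose pair $(x,t)$ lies on a given graph, $\Pi$ agrees with the Lipschitz map $q\circ\tau$.

If $q$ is analytic and all derivatives of $F_x$ vanish at $t$, then every point of $q(J)$ is nearest to $x$. For nonconstant $q$ this contradicts $x\in U$. ∎

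### 4.3 Lemma 4

Parametrize each of the finitely many components periodically by arc length. Let $\varepsilon$ be a common modulus of continuity of $q^{(k)}$ and $(\|q\|^2)^{(k)}$ for these parametrizations. Then $F_x^{(k)}$ has modulus $(1+2\|x\|)\varepsilon$. Put $G(\delta)=\varepsilon(2\delta)\delta^{k-2}$.

By Lemma 3, outside a tame set we have $\Pi(x)=q(s)$ with $F_x'(s)=\dots=F_x^{(k)}(s)=0$. Cover these $x$ by countably many bounded sets $E$, on each of which $s$ ranges over a short interval of one component. We require $|s-t|\le\min(1,2\|q(s)-q(t)\|)$ on that interval.

Let $x,y\in E$ have parameters $s,t$. Taylor's theorem at $s$ gives
$$|F_x'(t)|+|F_x''(t)|\le C\varepsilon(|s-t|)\,|s-t|^{k-2}.$$
Since $F_y'(t)=F_y''(t)=0$, we also have
$$F_x'(t)=2\langle y-x,q'(t)\rangle,\qquad F_x''(t)=2\langle y-x,q''(t)\rangle.$$
The equation $F_y''(t)=0$ reads $\langle y-q(t),q''(t)\rangle=1$, so $\|q''(t)\|$ is bounded below by a positive constant on $E$. The vectors $q'(t),q''(t)$ are thus an orthogonal basis of $\mathbb R^2$ with lengths bounded below, and (1) follows. ∎

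### 4.4 Theorem 5: Necessity

**Condition (A0).** Let $a$ be attainable, and work in the affine hull of $\Omega$. Near a closed $\mathcal C^2$-manifold of positive dimension, $\Pi$ is $\mathcal C^1$ with nonzero derivative. As $\mathcal Q\subset\overline\Omega$, this holds on some compact ball $K\subset D$. Every nonempty relatively open $V\subset K$ has $\omega_V(r)\ge cr$ for small $r$. Proposition 2(3) gives $n^{-1/2}=O(a_n)$.

Next, $j\le2n$ implies $L/\sqrt n\le\sqrt2L/\sqrt j$. So the cover in Proposition 2(1) also works for the rate $\min_{j\le2n}a_j$. If $a$ is optimal, this yields the second inequality in (A0).

**A continuous version of the rate.** Assume (A0). Then $\bar a_n=\min_{j\le n}a_j$ satisfies $\bar a_n\asymp a_n$ and $\bar a_n\le C\bar a_{2n}$. Interpolate the values $\bar a_n$ at the points $n^{-1/2}$ linearly, extend by a constant beyond $1$, and add the identity. We obtain an increasing homeomorphism $f$ of $[0,\infty)$ with
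$$f(r)\ge r,\qquad f(2r)\le Cf(r),\qquad f(n^{-1/2})\asymp a_n.\tag{4}$$
Write $g=f^{-1}$. By Proposition 2 and boundedness of $\mathcal Q$, the rate $a$ is attainable exactly if $D$ is a countable union of sets $E$ with $\omega_E\le C_Ef$.

**Condition (A1).** Let $d=2$ and let $a$ be optimal. The condition is void for $k=2$, and the case $k=\infty$ follows from the finite cases. So let $3\le k<\infty$ and suppose that (A1) fails. Then $f(r)/r$ is unbounded as $r\to0$, and there is $A>0$ with $f(r)\le Ar^{1/(k-2)}$ for arbitrarily small $r$.

We claim that for every integer $\Lambda\ge2$ there are $c_\Lambda>0$ and pairs $r,s>0$, with $s$ arbitrarily small, such that
$$f(s)\ge\Lambda s,\qquad f(s)\ge\Lambda f(r),\qquad r\ge c_\Lambda f(s)^{k-2}.\tag{5}$$

Suppose first that $f(t)>\Lambda t$ for all small $t>0$. Take a small $r$ with $f(r)\le Ar^{1/(k-2)}$ and put $s=g(\Lambda Ar^{1/(k-2)})$. Then (5) holds.

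Otherwise, take a small $t^*$ with $f(t^*)>\Lambda^2t^*$, and then $0<t<t^*$ with $f(t)\le\Lambda t$. Let $s$ be the first term of the progression $t,\Lambda t,\Lambda^2t,\dots$ with $f(s)>\Lambda s$. The term in $[t^*,\Lambda t^*)$ has this property, so $s<\Lambda t^*$. For $r=s/\Lambda$ we get $f(r)\le s<f(s)/\Lambda$. Also, $f(s)^{k-2}\le f(s)\le C_\Lambda f(r)\le C_\Lambda\Lambda r$ by (4). This proves the claim.

Take $G$ from Lemma 4. As $G(\delta)=o(\delta^{k-2})$, we can choose pairs $(r_\Lambda,s_\Lambda)$ satisfying (5) such that
$$\Lambda\,G(\Lambda f(s_\Lambda))\le r_\Lambda$$
and $n_\Lambda=\lceil s_\Lambda^{-2}\rceil$ is strictly increasing. Put $b_{n_\Lambda}=f(s_\Lambda)/\Lambda$, and $b_n=a_n$ for all other $n$. Then $a_n/b_n$ is unbounded. We obtain a contradiction by showing that $b$ is attainable.

Intersect the cover that expresses attainability of $a$ with the cover from Lemma 4. This writes $D$ as a countable union of sets $E$ with $\omega_E\le Cf$, on each of which $\Pi$ is Lipschitz or (1) holds. Fix $E$ and $L$, and let $x,y\in E$ satisfy $\|x-y\|\le L/\sqrt{n_\Lambda}\le Ls_\Lambda$. Write $\delta=\|\Pi(x)-\Pi(y)\|$.

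In the Lipschitz case, $\delta\le CLs_\Lambda\le CLb_{n_\Lambda}$. In the other case we have, for large $\Lambda$, first $\delta\le Cf(Ls_\Lambda)\le\Lambda f(s_\Lambda)$. Then (1) gives $\|x-y\|\le r_\Lambda$, and so $\delta\le Cf(r_\Lambda)\le Cb_{n_\Lambda}$. In both cases $\omega_E(L/\sqrt n)=O(b_n)$, and Proposition 2(2) applies. ∎

### 4.5 Theorem 5: Sufficiency in the Plane

**A Cantor set.** This step uses only (A0), and it will also serve for $d\ge3$. Take $f,g$ as in (4) and $N\ge10$ with $f(8r)\le Nf(r)$ for all $r$. Put
$$\delta_j=N^{-j},\qquad r_j=g(\delta_j).$$
Then $r_j\le\delta_j$ and $r_{j+1}\le r_j/8$.

For finite words $w$ over $\{1,2\}$, define
$$c_\emptyset=0,\qquad c_{w1}=c_w-\delta_{|w|}/2,\qquad c_{w2}=c_w+\delta_{|w|}/2.$$
Let $I_w$ and $I_w^*$ be the closed intervals with center $c_w$ and radii $\delta_{|w|}$ and $3\delta_{|w|}$. The intervals $I_{w1}^*,I_{w2}^*$ are disjoint and lie in the interior of $I_w$. An infinite word $v$, with prefixes $v|j$, determines a point $\theta_v\in\bigcap_jI_{v|j}$. These points form a Cantor set $S\subset(-1,1)$. If $v,v'$ first differ at position $j$, then $\delta_j\le|\theta_v-\theta_{v'}|\le2N\delta_j$.

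By Proposition 2, the rate $a$ is optimal in both models if $\mathcal Q$ has the following two properties.

**(P1)** $U$ is a countable union of sets $E$ with $\omega_E\le C_Ef$.

**(P2)** There is a nonempty compact $K\subset U\cap\operatorname{ri}\operatorname{conv}\mathcal Q$ such that $\liminf_{r\to0}\omega_V(r)/f(r)>0$ for every nonempty relatively open $V\subset K$.

To obtain them, it suffices to find points $x_v\in U\cap\operatorname{ri}\operatorname{conv}\mathcal Q$, forming a set $K$, such that $U\setminus K$ is tame and
$$r_j/4\le\|x_v-x_{v'}\|\le4r_j,\qquad \|\Pi(x_v)-\Pi(x_{v'})\|\asymp\delta_j\tag{6}$$
whenever $v,v'$ first differ at position $j$. Indeed, $K$ is then compact, and $\omega_K\le Cf$ because $\delta_j=f(r_j)$. This gives (P1). Every $V$ contains all $x_v$ with some fixed prefix. For small $r$, choose $j$ with $4r_j\le r<4r_{j-1}$. Then $\omega_V(r)\ge c\delta_j=cf(r_{j-1})/N\ge c'f(r)$, which gives (P2).

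**Support functions.** Let $u(\theta)=(\cos\theta,\sin\theta)$. A periodic $\mathcal C^k$-function $H$ with $\rho=H+H''>0$ is the support function of a $\mathcal C^k$-oval [Schn14, Section 2.5]. The oval has the bi-Lipschitz parametrization $q=Hu+H'u'$ on the circle, with $q'=\rho u'$. Its center of curvature at $q(\theta)$ is $e(\theta)$, where $e=H'u'-H''u$. Put
$$\Phi_x=H-\langle x,u\rangle.$$
Then $x=e(\theta)$ exactly if $\Phi_x'(\theta)=\Phi_x''(\theta)=0$. The point $x$ lies inside the oval exactly if $\Phi_x>0$. In that case $\Phi_x(\theta)$ is its distance to the tangent at $q(\theta)$, so its nearest points on the oval are the $q(\theta)$ for which $\theta$ minimizes $\Phi_x$.

**Caps.** Let $\chi$ be the convolution of $t\mapsto\max(t,0)$ with the probability density proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$. Then $\chi$ is smooth, and analytic except at $\pm1$. Moreover $\chi(t)\ge\max(t,0)$, with equality for $|t|\ge1$. For an angle $c$ and $0<\delta\le1/10$, define
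$$\ell(\theta)=\cos(\theta-c)-\cos2\delta,\qquad \psi=\delta^2\chi(\ell/\delta^2).$$
Both $\cos\delta-\cos2\delta$ and $\cos2\delta-\cos3\delta$ exceed $\delta^2$. Hence, with distances taken on the circle,
$$\psi\ge\max(\ell,0),\qquad \psi=\ell\ \text{ for }|\theta-c|\le\delta,\qquad \psi=0\ \text{ for }|\theta-c|\ge3\delta.\tag{7}$$
For $|\theta-c|\le3\delta$, the $l$-th derivative of $\ell/\delta^2$ is $O(\delta^{-l})$. By the chain rule, $|\psi^{(l)}|\le C_l\delta^{2-l}$. We write $\ell_w,\psi_w$ for these functions when $c=c_w$ and $\delta=\delta_{|w|}$, with $w\ne\emptyset$.

**Lemma 13.** Let $N\ge10$, and let $(r_j)$ be any positive summable sequence with $r_j=o(\delta_j^{l-2})$ for all integers $2\le l\le k$. Let $0\le h_w\le2r_{|w|}$. For large $R$,
$$H=R+\sum_{w\ne\emptyset}h_w\psi_w$$
is the support function of a $\mathcal C^k$-oval. Each point $x_v=\sum_{j\ge1}h_{v|j}\,u(c_{v|j})$ lies inside the oval and equals $e(\theta_v)$. If $h_{v|j}>0$ for infinitely many $j$, then $q(\theta_v)$ is the only nearest point to $x_v$.

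*Proof.* The caps of one level have disjoint supports, so the series converges in $\mathcal C^2$. Thus $\rho>0$ for large $R$.

By (7), $\psi_w+\psi_w''$ is constant on $I_w$ and vanishes outside $I_w^*$. Its derivatives are supported in $I_w^*\setminus\operatorname{int}I_w$, and these sets are pairwise disjoint across all levels. For $1\le l\le k-2$, the $l$-th derivative of $h_w(\psi_w+\psi_w'')$ is bounded by $C_lr_{|w|}\delta_{|w|}^{-l}$, which tends to $0$. Hence the differentiated series converge uniformly, and $\rho\in\mathcal C^{k-2}$. From $H''=\rho-H$ we get $H\in\mathcal C^k$.

Write $w\prec v$ if $w$ is a prefix of $v$. Then
$$\Phi_{x_v}=R-\sum_jh_{v|j}\cos2\delta_j+\sum_{w\prec v}h_w(\psi_w-\ell_w)+\sum_{w\not\prec v}h_w\psi_w.$$
Each term in the last two sums is nonnegative and vanishes near $\theta_v$, and the sums converge in $\mathcal C^2$. So $\theta_v$ is a minimizer, $\Phi_{x_v}'(\theta_v)=\Phi_{x_v}''(\theta_v)=0$, and the minimum is positive once $R>2\sum_jr_j$. Finally, $\psi_w-\ell_w>0$ outside $I_w^*$, and the intervals $I_{v|j}^*$ shrink to $\theta_v$. This gives uniqueness. ∎

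**Conclusion for $d=2$.** If $a_n=O(n^{-1/2})$, a circle has optimal rate $a$, by Lemma 3 and the lower bound in Section 4.4. Otherwise (A1) and (4) give $g(\delta)=o(\delta^{l-2})$ for all integers $2\le l\le k$. Apply Lemma 13 with $r_j=g(\delta_j)$, taking $h_w=r_{|w|}$ if $w$ ends in $1$ and $h_w=2r_{|w|}$ if $w$ ends in $2$.

If $v,v'$ first differ at position $j$, the $j$-th terms of $x_v$ and $x_{v'}$ differ by a vector of length between $r_j$ and $3r_j$. All later terms contribute at most $4\sum_{i>j}r_i\le4r_j/7$. As $\Pi(x_v)=q(\theta_v)$, we obtain (6).

It remains to see that $U\setminus K$ is tame. Outside $S$ the series for $H$ is locally finite, so $q$ is analytic there except at countably many angles. By Lemma 3, the points with projection outside $q(S)$ form a tame set. If $\Pi(x)=q(\theta_v)$ and $x\ne x_v$, then $x$ is not the center of curvature. The second derivative of the squared distance with respect to arc length is then nonzero, and Lemma 3 applies with $l=2$. ∎

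### 4.6 Theorem 5: Sufficiency in Higher Dimensions

Assume only (A0), and take $S$, $\delta_j$ and $r_j=g(\delta_j)$ from Section 4.5.

**A curve in $\mathbb R^3$.** Call the components of $(-2,2)\setminus S$ *gaps*. The gap between $S\cap I_{w1}$ and $S\cap I_{w2}$ has *level* $|w|+1$. There are also two outer gaps. On a gap $(b,b')$ put
$$\lambda(\theta)=\exp\Big(-\frac1{\theta-b}-\frac1{b'-\theta}\Big),$$
and put $\lambda=0$ on $S$.

Define $\sigma$ as the integral from $0$ of the function that equals $r_j/(b'-b)$ on each gap of level $j$, equals $1$ on the outer gaps, and vanishes on $S$. Since $r_j\le\delta_j\le b'-b$, the function $\sigma$ is $1$-Lipschitz. It is strictly increasing, affine on each gap, and satisfies $|\sigma|<1$ on $S$. If $v,v'$ first differ at position $j$, then
$$r_j\le|\sigma(\theta_v)-\sigma(\theta_{v'})|\le\sum_{i\ge j}2^{i-j}r_i\le\tfrac43r_j.\tag{8}$$

On the gaps, each derivative of $\lambda$ and of $\sigma\lambda$, including that of order $0$, is $O(\operatorname{dist}(\theta,S)^2)$, uniformly over the gaps. Hence both functions are smooth on $(-2,2)$ and vanish to infinite order on $S$.

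Choose a smooth function $0\le\zeta\le1$ that equals $1$ on $[-1,1]$, vanishes outside $[-6/5,6/5]$, and is analytic except at four points. Define smooth $2\pi$-periodic functions by setting, on $[-\pi,\pi]$,
$$\alpha(\theta)=\zeta(\theta)\int_0^\theta\sigma\lambda+2(1-\zeta(\theta)),\qquad \beta(\theta)=\zeta(\theta)\int_0^\theta\lambda+(1-\zeta(\theta))\cos10\theta.$$
For large $R$, put $\xi=(R+2\alpha-\beta^2)^{1/2}$. Then $q=(\xi u,\beta)$ parametrizes a closed embedded $\mathcal C^\infty$-curve $\Gamma\subset\mathbb R^3$. For $x=(y,s)\in\mathbb R^2\times\mathbb R$,
$$F_x=R+\|x\|^2+2(\alpha-s\beta)-2\xi\langle y,u\rangle.\tag{9}$$

Let $x_v=(0,0,s)$ with $s=\sigma(\theta_v)$. On $(-2,2)$, the function $\int_0^\theta(\sigma-s)\lambda$ has its only minimum at $\theta_v$, and the minimum is at most $0$. At each angle, $\alpha-s\beta$ is a convex combination of this function and of $2-s\cos10\theta>0$. Therefore $x_v\in U$ and $\Pi(x_v)=q(\theta_v)$. Together with (8), this gives (6).

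We have $\beta=-1$ at the antipodal angles $\pm\pi/2$, and $\beta=1$ at the antipodal angles $-2\pi/5$ and $3\pi/5$. The corresponding four points of $\Gamma$ span a tetrahedron whose interior contains every $x_v$.

The map $q$ is analytic outside $S$ and four further angles. So the points with projection outside $q(S)$ form a tame set. Now suppose $\Pi(x)=q(\theta)$ with $\theta\in S$. All derivatives of positive order of $\alpha,\beta,\xi$ vanish at $\theta$. By (9),
$$F_x'(\theta)=-2\xi\langle y,u'(\theta)\rangle=0,\qquad F_x''(\theta)=2\xi\langle y,u(\theta)\rangle.$$
If $y\ne0$, then $F_x''(\theta)\ne0$ and Lemma 3 applies. If $y=0$, then $F_x'=2(\sigma-s)\lambda$ near $\theta$. A minimum at $\theta$ forces $s=\sigma(\theta)$, that is, $x\in K$. Hence $U\setminus K$ is tame, and $\Gamma$ satisfies (P1) and (P2).

**Other values of $p$ and $d$.** Enlarging the ambient space composes $\Pi$ with an orthogonal projection. This preserves (P1) and (P2), and it settles $p=1$.

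For $p\ge2$, regard $\Gamma$ as a subset of $\mathbb R^{p+1}$ and write $t(z)=\operatorname{dist}(z,\Gamma)$. For $\epsilon>0$ smaller than the reach of $\Gamma$, the set $\mathcal Q=\{t=\epsilon\}$ is a closed connected smooth hypersurface. The distance from $z$ to $\mathcal Q$ is $|t(z)-\epsilon|$. For $z\notin\Gamma$ it is realized exactly along the rays through $z$ that start at the nearest points to $z$ in $\Gamma$. Consequently $U_{\mathcal Q}=U_\Gamma\setminus\Gamma$, and on this set
$$\Pi_{\mathcal Q}(z)=\Pi_\Gamma(z)+\frac{\epsilon}{t(z)}\big(z-\Pi_\Gamma(z)\big),\qquad \Pi_\Gamma=\Pi_\Gamma\circ\Pi_{\mathcal Q}.$$
The first identity transfers (P1), after intersecting the cover with the sets $\{1/i\le t\le i\}$. The second transfers (P2), because $\Pi_\Gamma$ is Lipschitz on $\mathcal Q$, the set $K$ is disjoint from $\Gamma$, and $\operatorname{conv}\Gamma\subset\operatorname{int}\operatorname{conv}\mathcal Q$. Finally, include $\mathbb R^{p+1}$ in $\mathbb R^d$. ∎

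### 4.7 Theorem 7

Apply Lemma 13 with $k=\infty$, $N=10$ and $r_j=10^{-j^2}$. Let $h_w=r_{|w|}$ if $w$ has even length and ends in $2$, and let $h_w=0$ otherwise. The set $X$ of infinite words with the letter $2$ at infinitely many even positions is a dense $G_\delta$ in $\{1,2\}^{\mathbb N}$. For $v\in X$, the distribution $P_{x_v}$ in (2) has the unique extrinsic mean $q(\theta_v)$.

Suppose the assertion fails for some $T_n$ and $a$. Then $X$ is the union of the sets
$$X_i=\{v\in X:P_{x_v}^n(\|T_n-q(\theta_v)\|\le a_n)\ge1/i\text{ for all }n\ge i\}.$$
By Baire's theorem, some $X_i$ is dense among the words with some prefix $w$.

Choose $2i$ distinct infinite extensions $v$ of $w$ that have the letter $1$ at all later even positions. They all have the same point $x_v=x$, but their points $q(\theta_v)$ are distinct. Fix $n\ge i$ such that these points are more than $4a_n$ apart.

Approximate each of the chosen words by elements of $X_i$. The map $v\mapsto(x_v,\theta_v)$ is continuous, and $x\mapsto P_x^n$ is continuous in total variation. It follows that
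$$P_x^n(\|T_n-q(\theta_v)\|\le2a_n)\ge1/i$$
for each of the $2i$ words. These events are disjoint, which is impossible. ∎

### 4.8 Theorem 8

*Part 1.* It suffices to treat the extrinsic model. For $H\in\mathcal H_k$, call an angle $\theta$ *good* if it minimizes $\Phi_{e(\theta)}$. Call it *stable* if it is the only minimizer and is also a strict local minimizer of $\rho$. Solving $\Phi+\Phi''=\rho$ gives
$$\Phi_{e(\theta)}(\tau)=\rho(\theta)+\int_\theta^\tau\sin(\tau-s)\big(\rho(s)-\rho(\theta)\big)\,\mathrm ds.\tag{10}$$
We need three facts.

(a) *Every $H$ has a good angle.* Take a global minimizer of $\rho$ and use (10) for $|\tau-\theta|\le\pi$.

(b) *If an open arc $J$ contains a stable angle $\theta$ of $H$, then it contains a good angle of every $\tilde H$ near $H$.* Choose a closed arc $J'\subset J$ around $\theta$, of length less than $\pi$, on which $\theta$ is the only minimizer of $\rho$. A minimizer $\tilde\theta$ of $\tilde\rho$ on $J'$ is close to $\theta$. By (10), it minimizes $\tilde\Phi_{\tilde e(\tilde\theta)}$ on $J'$. That function is uniformly close to $\Phi_{e(\theta)}$, so its global minimum is attained in $J'$.

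(c) *Let an open arc $J$ contain a good angle $\theta$ of $H$, and let $j\in\mathbb N$. Arbitrarily near $H$ there is $\tilde H$ with stable angles $\theta_1,\theta_2\in J$ such that, for some $n$,*
$$|\theta_1-\theta_2|>ja_n,\qquad \|\tilde e(\theta_1)-\tilde e(\theta_2)\|<n^{-1/2}.\tag{11}$$

To prove (c), put $x=e(\theta)$ and $\Psi=\Phi_x-\Phi_x(\theta)\ge0$. The derivatives of $\Psi$ at $\theta$ vanish up to order $2$. If $k=3$, nonnegativity makes the third vanish too. This is where $k\le3$ is used. Multiplying $\Psi$ by a rescaled smooth cutoff, we obtain a function $\Psi_0\ge0$ that vanishes near $\theta$ and is arbitrarily $\mathcal C^k$-close to $\Psi$.

Choose distinct $\theta_1,\theta_2\in J$ in the interior of $\{\Psi_0=0\}$, and then $n$ satisfying the first inequality in (11). Let $\psi_1,\psi_2$ be caps centered at these angles with disjoint supports, and let $\ell_1,\ell_2$ be the corresponding functions in (7). Put
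$$B(\tau)=\prod_{i=1}^2(1-\cos(\tau-\theta_i))^2,\qquad \tilde H=H-\Psi+\Psi_0+\epsilon(B+\psi_1+\psi_2).$$
For $x_i=x+\epsilon u(\theta_i)$, the function $\tilde\Phi_{x_i}$ is a constant plus
$$\Psi_0+\epsilon(B+\psi_i-\ell_i+\psi_{3-i}).$$
This expression equals $\epsilon B$ near $\theta_i$ and is positive except at $\theta_i$. The zero of $B$ at $\theta_i$ has order exactly four. Hence $\tilde e(\theta_i)=x_i$, and $\tilde\rho$, which locally equals a constant plus $\epsilon(B+B'')$, has a strict local minimum at $\theta_i$. Taking $\epsilon$ small proves (c).

We now use the Banach–Mazur game, in which two players alternately choose nested nonempty open subsets of $\mathcal H_k$. A set is comeagre if the second player can force the intersection to lie in it [Kec95, Theorem 8.33].

After round $j$, the second player keeps an open arc $J_w$ for each word $w$ of length $j$. It contains a good angle of every $H$ in the current open set. By (a), she can start with the whole circle as $J_\emptyset$.

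In round $j$ she treats the words $w$ of length $j-1$ one after another. She applies (c) to $J_w$ inside the current open set, and obtains $\tilde H,\theta_1,\theta_2$ and $n=n_w$. She then chooses arcs $J_{wi}\ni\theta_i$ of length less than $1/j$, with disjoint closures in $J_w$, and shrinks the open set around $\tilde H$. By (b) and continuity, she can ensure the following for every oval in the new set:

- each of the two arcs contains a good angle;
- (11) holds for all pairs of angles in $\overline{J_{w1}}\times\overline{J_{w2}}$;
- for $\theta$ in either closure, every minimizer of $\Phi_{e(\theta)}$ is within $1/j$ of $\theta$.

Let $H$ lie in all the chosen sets. An infinite word $v$ determines an angle $\vartheta_v\in\bigcap_j\overline{J_{v|j}}$. By the third property, it is the only minimizer of $\Phi_{e(\vartheta_v)}$, and the minimum is $\rho(\vartheta_v)>0$. So the points $e(\vartheta_v)$ form a compact set $K\subset D$.

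Every nonempty relatively open $V\subset K$ contains all points with prefix $w$, for some arbitrarily long words $w$. By (11), $\omega_V(n_w^{-1/2})\ge c|w|a_{n_w}$ for these words. Proposition 2(3) shows that $a$ is not attainable.

*Part 2.* For $k\ge4$, the set of $H$ for which $\rho'$ has only simple zeros is open. It is also dense: approximate $H$ by a smooth function, add $s\cos2\theta+t\sin2\theta$, and apply parametric transversality in $(s,t)$.

On such an oval the curvature $\kappa$ has finitely many critical points. In arc length, $F_x'=F_x''=0$ at a point implies $F_x'''=-2\kappa'/\kappa$ there. By Lemma 3, $U$ is the union of a tame set and finitely many fibers of $\Pi$, so it is tame. Hence $n^{-1/2}$ is attainable, and it is optimal by the lower bound in Section 4.4. ∎

### 4.9 Corollaries 9 and 10

Corollary 9 follows by inserting the rates into (A0) and (A1).

For Corollary 10, Proposition 2(3) covers $D$ by countably many sets on which $\delta^{k-2}\le C\|x-y\|$, where $\delta=\|\Pi(x)-\Pi(y)\|$. Intersect one of them with a set satisfying (1). There $\delta^{k-2}\le CG(\delta)$, so either $\delta=0$ or $\delta$ is bounded below by a positive constant. In the second case $\|x-y\|$ is bounded below too. Since $\mathcal Q$ is bounded, $\Pi$ is Lipschitz on the intersection.

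By Lemma 4, $D$ is therefore tame. So $n^{-1/2}$ is attainable, and it is optimal by Section 4.4. For a $\mathcal C^\infty$-curve, apply this with $k$ large. ∎
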